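\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{nott}{Notation}
\numberwithin{equation}{section}

\newcommand{\FH}{\mathfrak{H}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rnum}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\allowdisplaybreaks

\begin{document}
\title[Drift estimation with a noise prescribed off the diagonal]{Criteria and lower bounds for drift estimators of an Ornstein-Uhlenbeck process whose Gaussian noise is prescribed off the diagonal, with Hurst parameter $H\in(0,\frac12)$}
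\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Gu and Li (2021) ask whether the limit theorems of Chen and Zhou for the least squares estimator and the moment estimator of an ergodic Ornstein-Uhlenbeck process extend to $H\in(0,\frac12)$. They give a partial answer under a strengthened hypothesis on the Gaussian noise and conjecture the Berry-Ess\'een rate $T^{-1/2}$. We treat $H\in(0,\frac12)$ under the original hypothesis, which prescribes the mixed derivative of the covariance only off the diagonal. For each estimator we find a necessary and sufficient condition for the usual normal limit, in terms of the variances of the unit increments of the noise. We also find the exact worst-case Berry-Ess\'een exponents in three classes of noises. The conjectured rate is optimal under the strengthened hypothesis and fails under the original one. For $H\in(\frac14,\frac12)$, there is a noise with the law of fractional Brownian motion at integer times, and the same mixed derivative off the diagonal, for which both rates are exactly $T^{2H-1}$. The main tool is an inequality by which positive definiteness controls the diagonal part of the covariance.
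\end{abstract}
\maketitle

\section{Introduction}

In \cite{CZ} and \cite{CGL}, the drift $\theta>0$ of the Ornstein-Uhlenbeck process
\begin{equation}\label{OU}
\mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}G_t,\qquad X_0=0,
\end{equation}
is estimated from one trajectory on $[0,T]$. The noise $G$ is a continuous centered Gaussian process with $G_0=0$ and covariance $R$. It is compared with the fractional Brownian motion $B^H$, whose covariance is $R^B(t,s)=\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. Chen and Zhou \cite{CZ} work with $H>\frac12$ under the following assumption.

\begin{hyp}\label{hyp1}
For $t,s>0$ with $t\ne s$,
\begin{equation}\label{offdiag}
\frac{\partial^2R}{\partial t\partial s}(t,s)=H(2H-1)|t-s|^{2H-2}+\Psi(t,s),\qquad |\Psi(t,s)|\le C'_H(ts)^{H-1}.
\end{equation}
\end{hyp}
We read the identity in integrated form, over rectangles lying on one side of the diagonal. In all our examples it also holds pointwise. The least squares estimator (LSE) and the moment estimator (ME) are
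\[
\hat\theta_T=\theta-\frac{\int_0^TX_t\dif G_t}{\int_0^TX_t^2\dif t},\qquad
\tilde\theta_T=\Big(\frac1{H\Gamma(2H)T}\int_0^TX_t^2\dif t\Big)^{-\frac1{2H}},
\]
where the stochastic integral is the double Wiener-It\^o integral used in \cite{CGL}, see \eqref{LSE}. The properties at issue are consistency, the limit laws
\begin{align}
\sqrt T(\hat\theta_T-\theta)&\stackrel{law}{\to}\mathcal N(0,\theta\sigma_H^2),\label{cltL}\\
\sqrt T(\tilde\theta_T-\theta)&\stackrel{law}{\to}\mathcal N(0,\theta\sigma_H^2/4H^2),\label{cltM}
\end{align}
and the speed of convergence in them. By the reflection formula, the constant of \cite{CGL} is
\[
\sigma_H^2=4H-1+\frac{1-4H}{\cos 2\pi H},\qquad \sigma_{1/4}^2=\frac2\pi .
\]
Let $\hat F_T$ and $\tilde F_T$ be the distribution functions of the left sides of \eqref{cltL} and \eqref{cltM}, each divided by the standard deviation on the right. With $\Phi$ the standard normal distribution function, put
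\[
\hat\Delta_T=\sup_z|\hat F_T(z)-\Phi(z)|,\qquad \tilde\Delta_T=\sup_z|\tilde F_T(z)-\Phi(z)|.
\]

Chen, Gu and Li \cite{CGL} observe that the standard examples satisfy \eqref{offdiag} for $H<\frac12$ too, and ask whether the results of \cite{CZ} extend to that range. For their partial answer they require $\partial_t(R-R^B)$ to be continuous and differentiable in $s$ across the diagonal as well. After integration their assumption gives the following.

\begin{hyp}\label{hyp2}
For all $t,s\ge0$, $R(t,s)=R^B(t,s)+\int_0^t\int_0^s\Psi$, with $\Psi$ bounded as in \eqref{offdiag}.
\end{hyp}
They prove strong consistency for $H<\frac12$. For $H<\frac38$ they prove \eqref{cltL} and \eqref{cltM} with the rate $T^{-\min(1/2,\,3/2-4H)}$, up to a logarithm at $H=\frac14$. They conjecture the rate $T^{-1/2}$ for $H\in(\frac14,\frac12)$.

For $G=B^H$ with $H<\frac12$, the limit laws are due to Hu, Nualart and Zhou \cite{HNZ}, and the rate $T^{-1/2}$ for the ME to Sottinen and Viitasaari \cite{SV}. Sub-fractional and bi-fractional noises are treated in \cite{DEV}. The closest later work that we know is that of Chen and Li \cite{CL}. They compare the inner products of $G$ and $B^H$ when $\partial_t(R-R^B)$ has bounded variation, which permits a jump on the diagonal. Under further assumptions they obtain Berry-Ess\'een upper bounds that reach the order $T^{-1/2}$ for $H<\frac12$. These works give sufficient conditions and upper bounds. Our concern is with necessary conditions and lower bounds.

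Hypothesis~\ref{hyp1} leaves room for an additional term $m(t\wedge s)$ in the covariance. The sum of $B^H$ and an independent Brownian motion is an obvious example. However, $m$ need not be increasing: it can decrease or oscillate, and we assume no regularity for it beyond continuity. Our starting point is the inequality \eqref{key}. It shows that, because $R$ is positive definite, the oscillations of $m$ on all of $[0,n]$ are controlled by the single value $m(n)$. This leads to the following theorems.

\begin{thm}\label{thm cons}
Let $H\in(0,\frac12)$ and assume Hypothesis~\ref{hyp1}.
\begin{enumerate}
\item $\tilde\theta_T\to\theta$ in probability if and only if $\E G_t^2=o(t)$. In that case $\hat\theta_T\to\theta$ in probability as well.
\item If $\E G_t^2=o(t/\log\log t)$, both estimators are strongly consistent.
\item There is a noise with $\Psi=0$ and $\E G_t^2=O(t/\log\log t)$ for which, almost surely, neither estimator converges to $\theta$.
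\end{enumerate}
\end{thm}

\begin{thm}\label{thm clt}
Let $H\in(0,\frac12)$, assume Hypothesis~\ref{hyp1}, and put $d_j=\E(G_j-G_{j-1})^2-1$. Then
\begin{align*}
\eqref{cltL}\text{ holds}\quad&\Longleftrightarrow\quad \sum_{j\le n}d_j^2=o(n),\\
\eqref{cltM}\text{ holds}\quad&\Longleftrightarrow\quad \sum_{j\le n}d_j^2=o(n)\ \text{ and }\ \sum_{j\le n}d_j=o(\sqrt n).
\end{align*}
When $H<\frac14$, \eqref{cltM} is also equivalent to $\E G_t^2=o(\sqrt t)$.
\end{thm}

The criteria do not involve $\theta$, and they use the noise only at integer times. The next theorem shows that the conclusions of \cite{CGL}, or the conjectured rate, can fail for noises very close to $B^H$. Its second part also shows that the law at integer times does not determine the rate. We write $a=H\Gamma(2H)\theta^{-2H}$ and $x_+=\max(x,0)$.

\begin{thm}\label{thm ex}
\begin{enumerate}
\item Let $H\in(0,\frac12)$. The covariance
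\[
R(t,s)=\tfrac12\big((t\vee s)^{2H}-|t-s|^{2H}+(ts)^H\big)
\]
defines a self-similar noise satisfying Hypothesis~\ref{hyp1}, with $\E G_t^2=t^{2H}$ and $\E(G_t-G_s)^2\le|t-s|^{2H}$. For this noise $\tilde\Delta_T\asymp T^{-(1/2-2H)_+}$. If $H>\frac14$, then $T^{1-2H}(\tilde\theta_T-\theta)\to 1/(8Ha)$ in probability.
\item Let $H\in(\frac14,\frac12)$ and $\eta\in(0,1)$. There is a noise satisfying Hypothesis~\ref{hyp1} with $\Psi=0$ such that $(G_n)_{n\in\mathbb N}$ has the law of $(B^H_n)_{n\in\mathbb N}$,
\[
(1-\eta)\,\E\Big(\int f\dif B^H\Big)^2\le\E\Big(\int f\dif G\Big)^2\le(1+\eta)\,\E\Big(\int f\dif B^H\Big)^2
\]
for every step function $f$, and $\hat\Delta_T\asymp\tilde\Delta_T\asymp T^{2H-1}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm BE}
Let $H\in(0,\frac12)$. Consider the following classes $\mathcal G_0\subset\mathcal G_1\subset\mathcal G_2$ of noises satisfying Hypothesis~\ref{hyp1}, where $L$ may depend on the noise.
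\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|l|c|c}
class & condition & $\hat\delta$ & $\tilde\delta$\\ \hline
$\mathcal G_0$ & Hypothesis~\ref{hyp2} & $\frac12$ & $\frac12$\\
$\mathcal G_1$ & $\E(G_t-G_s)^2\le L|t-s|^{2H}$ & $\min\{\frac12,1-2H\}$ & $(\frac12-2H)_+$\\
$\mathcal G_2$ & $\E G_t^2\le Lt^{2H}$ & $\min\{\frac12,(1-4H)_+\}$ & $(\frac12-2H)_+$
\end{tabular}
\end{center}
Every noise in a class satisfies $\hat\Delta_T=O(T^{-\hat\delta})$ and $\tilde\Delta_T=O(T^{-\tilde\delta})$. Each class contains a noise with $\liminf T^{\hat\delta}\hat\Delta_T>0$ and a noise with $\liminf T^{\tilde\delta}\tilde\Delta_T>0$. Moreover, every noise satisfying Hypothesis~\ref{hyp1} has
\begin{equation}\label{universal}
\liminf_{T\to\infty}\sqrt T\,\hat\Delta_T>0 .
\end{equation}
\end{thm}

\begin{remark}
The upper bounds in the first row are the conjecture of \cite{CGL}. In view of \cite{CL} we do not claim them as new. An exponent $0$ means that the limit law fails for some noise in the class. Thus the LSE obeys \eqref{cltL} throughout $\mathcal G_1$ for every $H<\frac12$, while the ME obeys \eqref{cltM} throughout $\mathcal G_1$ exactly when $H<\frac14$.
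\end{remark}

\begin{remark}
The kernel $(t\vee s)^{2H}-|t-s|^{2H}$ is proved to be a covariance by Talarczyk \cite{Tal}, who also records its earlier appearances. The variance of $\int f\dif G$ is, up to the $\Psi$ term, the quadratic form of a fractional Schr\"odinger operator with potential $m'$. From that subject we borrow two ideas: that nonnegativity restricts the potential, as one sees by perturbing a trial function, and that oscillating potentials of Wigner-von Neumann type are extremal. See Damanik and Killip \cite{DK} and the references there. No result of that theory is used.
\end{remark}

From now on $H\in(0,\frac12)$ and Hypothesis~\ref{hyp1} holds. Constants $C,c>0$, and those implied by $O$ and $\asymp$, may depend on $\theta$ and on the noise, but not on time.

\section{Preliminary}

For a compactly supported step function $f$ on $[0,\infty)$, let $\norm f_\FH^2=\E(\int f\dif G)^2$ and $\norm f_{\FH_1}^2=\E(\int f\dif B^H)^2$. Extending $f$ by zero, we have the standard formula
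\begin{align}
\norm f_{\FH_1}^2&=\frac{H(1-2H)}2\iint_{\Rnum^2}\frac{(f(x)-f(y))^2}{|x-y|^{2-2H}}\dif x\dif y\notag\\
&=\frac{H(1-2H)}2\iint_{\Rnum_+^2}\frac{(f(x)-f(y))^2}{|x-y|^{2-2H}}\dif x\dif y+H\int_0^\infty f(x)^2x^{2H-1}\dif x.\label{sobolev}
\end{align}
It is checked by integration for indicators of intervals and extends by polarization. If the intervals $J_j$ are disjoint, at most two of the numbers $\one_{J_j}(x)-\one_{J_j}(y)$ are nonzero. The first line therefore gives
\begin{equation}\label{disjoint}
\Big\Vert\sum_jg_j\one_{J_j}\Big\Vert_{\FH_1}^2\le2\sum_jg_j^2|J_j|^{2H}.
\end{equation}

\begin{prop}\label{prop m}
There is a continuous function $m$ with $m(0)=0$ such that
\begin{equation}\label{decomp}
R(t,s)=R^B(t,s)+m(t\wedge s)+\int_0^t\!\!\int_0^s\Psi .
\end{equation}
Hypothesis~\ref{hyp2} is the case $m=0$. With $K=1+C'_H/H^2$, we have for $0\le s\le t$
\begin{gather}
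\big|\E(G_t-G_s)^2-(m(t)-m(s))\big|\le K(t-s)^{2H},\label{incr}\\
m(t)-m(s)\ge-K(t-s)^{2H},\label{oneside}
\end{gather}
and
\begin{equation}\label{dj}
d_j=m(j)-m(j-1)+O(j^{2H-2}),\qquad \sum_{j\le n}d_j=m(n)+O(1).
\end{equation}
\end{prop}
\begin{proof}
Put $m(t)=R(t,t)-t^{2H}-\int_0^t\int_0^t\Psi$. For $s\le t$, write $R(t,s)=R(s,s)+\E[(G_t-G_s)G_s]$ and compute the last term by integrating \eqref{offdiag} over $[s,t]\times[0,s]$. This gives \eqref{decomp}. Hence, for step functions,
\begin{equation}\label{form}
0\le\norm f_\FH^2=\norm f_{\FH_1}^2+\int f^2\dif m+\iint f(x)f(y)\Psi(x,y)\dif x\dif y,
\end{equation}
where $\int f^2\dif m$ is a finite linear combination of increments of $m$. For $f=\one_{[s,t)}$ the last term has modulus at most $C_H'H^{-2}(t^H-s^H)^2\le C_H'H^{-2}(t-s)^{2H}$. The remaining assertions follow, since $\sum j^{2H-2}<\infty$.
\end{proof}

Let $\omega_j=\max_{[j-1,j]}m-\min_{[j-1,j]}m$. The following is the key inequality.

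\begin{prop}\label{prop key}
For every integer $n\ge1$,
\begin{equation}\label{key}
S_n:=\sum_{j\le n}\min(\omega_j,\omega_j^2)\le6\big(m(n)+2Kn^{2H}\big).
\end{equation}
\end{prop}
\begin{proof}
Choose $J_j=[s_j,t_j)\subset[j-1,j)$ such that $y_j=m(t_j)-m(s_j)$ has modulus $\omega_j$. We test \eqref{form} with
\[
f=\one_{[0,n)}+\sum_{j\le n}g_j\one_{J_j},\qquad g_j=-\tfrac18\,\mathrm{sgn}(y_j)\,(\omega_j\wedge1).
\]
By \eqref{disjoint}, $\norm f_{\FH_1}^2\le2n^{2H}+4\sum g_j^2\le2n^{2H}+\frac1{16}S_n$. Next,
\[
\int f^2\dif m=m(n)+\sum_{j\le n}(2g_j+g_j^2)y_j\le m(n)-\tfrac14S_n+\tfrac1{64}S_n.
\]
Since $|f|\le\frac98$, the $\Psi$ term is at most $2C'_HH^{-2}n^{2H}$. Adding the three bounds gives $0\le m(n)+2Kn^{2H}-\frac{11}{64}S_n$.
\end{proof}

The noise constructed for Theorem~\ref{thm ex}(2) has $m(n)=0$ and $S_n\asymp n^{2H}$, so the term $n^{2H}$ in \eqref{key} is needed.

\begin{nott}
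Put $M(t)=\int_0^te^{-2\theta(t-r)}m(r)\dif r$ and $u=M'=m-2\theta M$. If $m$ is $C^1$, then $u(t)=\int_0^te^{-2\theta(t-r)}m'(r)\dif r$. Put also
\[
U(T)=\int_0^Tu(t)^2\dif t+\frac{u(T)^2}{4\theta},\qquad V(T)=(T+1)^{2H}+\sup_{t\le T+1}\E G_t^2 .
\]
We often omit the argument $T$ from $M$, $U$ and $V$.
\end{nott}

\begin{corollary}\label{cor}
For $T\ge1$ and $n=\lceil T\rceil$,
\begin{gather}
-CT^{2H}\le M\le CV,\qquad M^2\le TU,\label{Mbound}\\
U\le C\sum_{j\le n}\omega_j^2\le CV\cdot\big(1\vee\max_{j\le n}\omega_j\big)\le CV^2.\label{Ubound}
\end{gather}
Moreover, $M(T)=o(T)$ if and only if $\E G_t^2=o(t)$.
\end{corollary}
\begin{proof}
The bounds \eqref{Mbound} follow from \eqref{incr}, \eqref{oneside} and the Cauchy-Schwarz inequality. For $t\in[j-1,j]$,
\[
|u(t)|=\Big|e^{-2\theta t}m(t)+2\theta\int_0^te^{-2\theta(t-r)}(m(t)-m(r))\dif r\Big|\le C\sum_{i\le j}e^{-2\theta(j-i)}\omega_i,
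\]
because $|m(t)-m(r)|\le\sum_{r<i\le j}\omega_i$. Young's inequality gives the first bound in \eqref{Ubound}. The other two follow from \eqref{key}, since $S_n\le CV$ and $\omega_j\le 1\vee S_n$ for $j\le n$.

If $\E G_t^2=o(t)$, then $M=o(T)$ by \eqref{Mbound}. Conversely, \eqref{oneside} gives
\[
M(t+1)-e^{-2\theta}M(t)\ge\frac{1-e^{-2\theta}}{2\theta}\,(m(t)-K).
\]
So $M(t)=o(t)$ implies $m(t)\le o(t)$, and $\E G_t^2=o(t)$ by \eqref{incr}.
\end{proof}

\section{Strong Consistency: Proof of Theorem~\ref{thm cons}}

A bar over a random variable denotes centering, and $\sd$ denotes standard deviation. For $b\in[0,1/\theta]$ let
\[
Q_T=\int_0^TX_t^2\dif t,\qquad Z_{T,b}=Q_T+bX_T^2,\qquad Z_T=Z_{T,1/(2\theta)}.
\]
As in \cite[Section 3]{CGL}, $\int_0^TX_t\dif G_t$ is one half of the double Wiener-It\^o integral of $e^{-\theta|t-s|}\one_{[0,T]^2}$. This kernel equals $e_T^{\otimes2}+2\theta\int_0^Te_t^{\otimes2}\dif t$, where $e_t=e^{-\theta(t-\cdot)}\one_{[0,t]}$ is the kernel of $X_t$. Hence
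\begin{equation}\label{LSE}
\hat\theta_T-\theta=-\theta\,\frac{\bar Z_T}{Q_T},\qquad \tilde\theta_T=\theta\Big(\frac{Q_T}{aT}\Big)^{-\frac1{2H}}.
\end{equation}

Let $\nu$ be Lebesgue measure on $[0,T]$ plus a mass $b$ at $T$, and let $\lambda_k\ge0$ be the eigenvalues of the covariance operator of $X$ on $L^2(\nu)$. Then $Z_{T,b}=\sum\lambda_k\xi_k^2$ with independent standard normal $\xi_k$. In particular $Q_T>0$ a.s., since \eqref{offdiag} prevents $G$ from vanishing on $[0,T]$. Put
\[
U_b(T)=\int_0^Tu(s)^2\big(1-(1-2\theta b)e^{-2\theta(T-s)}\big)\dif s+\theta b^2u(T)^2 .
\]
Then $U_{1/(2\theta)}=U$, and
\begin{equation}\label{Ub}
(1-e^{-2\theta})\int_0^{T-1}u^2\le U_0\le U_b\le4U.
\end{equation}

\begin{prop}\label{prop mom}
Uniformly in $T\ge1$ and $b\in[0,1/\theta]$,
\begin{align}
\E Q_T&=aT+M+O(1),\qquad \E X_T^2=O(1+\sqrt U),\label{mean}\\
\theta\Var Z_{T,b}&=a^2\sigma_H^2T+8HaM+2U_b+O(1+\sqrt U),\label{var}\\
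\sum\lambda_k^3&\le C(T+U^{3/2}).\label{third}
\end{align}
\end{prop}
\begin{proof}
Let $\rho$ be the covariance function of the stationary process $Y$ in Lemma~\ref{lem rho}, and let $w(t)=(1+t)^{H-1}$, which is square integrable. We claim that $\E X_tX_s=k_1+k_2+k_3$, where
\begin{equation}\label{kernels}
k_1=\rho(t-s),\qquad k_2=e^{-\theta|t-s|}u(t\wedge s),\qquad |k_3|\le Cw(t)w(s).
\end{equation}
Since $X_t=G_t-\theta\int_0^te^{-\theta(t-r)}G_r\dif r$, the covariance of $X$ is the image of $R$ under a linear map that is continuous for locally uniform convergence. We apply this map to the three terms of \eqref{decomp}. The image of $R^B$ is the covariance of $Y_t-e^{-\theta t}Y_0$, which is $k_1+O(w(t)w(s))$. For $m\in C^1$, the image of $m(t\wedge s)$ is $\int_0^{t\wedge s}e^{-\theta(t+s-2r)}m'(r)\dif r=k_2$, and the general case follows by approximation. The image of the last term is $\iint e_t(x)e_s(y)\Psi(x,y)\dif x\dif y$, which is $O(w(t)w(s))$ because $\int e_t(x)x^{H-1}\dif x\le Cw(t)$. This proves \eqref{kernels}, and \eqref{mean} follows.

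Take norms and inner products in $L^2(\nu\otimes\nu)$, so that $\Var Z_{T,b}=2\norm{k_1+k_2+k_3}^2$. Since $\int|r|\rho(r)^2\dif r<\infty$, Lemma~\ref{lem rho} and direct integration give
\[
\norm{k_1}^2=\frac{a^2\sigma_H^2}{2\theta}T+O(1),\qquad \norm{k_2}^2=\frac{U_b}\theta,\qquad\norm{k_3}=O(1).
\]
By the Schur test, the operator with kernel $|k_1|$ has norm at most $\int|\rho|+ab\le C$. Thus $\langle k_1,k_3\rangle=O(1)$. Also $\langle k_2,k_3\rangle=O(\sqrt U)$, and
\begin{align*}
\langle k_1,k_2\rangle&=2\int_0^Tu(s)\int_0^{T-s}\rho(r)e^{-\theta r}\dif r\dif s+2b\int_0^Tu(s)\rho(T-s)e^{-\theta(T-s)}\dif s+ab^2u(T)\\
&=\frac{2Ha}\theta M+O(\sqrt U).
\end{align*}
This proves \eqref{var}. Finally, the cube of the Schatten $3$-norm of $k_1$ is at most its operator norm times $\norm{k_1}^2$, which is $O(T)$. The Schatten $3$-norms of $k_2$ and $k_3$ are at most $\norm{k_2}$ and $\norm{k_3}$. The triangle inequality gives \eqref{third}.
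\end{proof}

\begin{nott}\label{burst}
Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $W$ be a Brownian motion independent of $B^H$. The \emph{noise with bursts} $A_k>0$ is
\[
G_t=B_t^H+W_{m(t)},\qquad m(t)=\sum_{k\ge2}A_k\,\psi(t-2^k).
\]
It satisfies Hypothesis~\ref{hyp1} with $\Psi=0$.
\end{nott}

\begin{proof}[Proof of Theorem~\ref{thm cons}]
By Corollary~\ref{cor} and Proposition~\ref{prop mom},
\begin{equation}\label{crude}
\E Q_T=aT+O(V),\qquad\E X_T^2=O(V),\qquad\sd Z_{T,b}\le C(\sqrt T+V).
\end{equation}

(1) If $\E G_t^2=o(t)$, then $V=o(T)$. So $Q_T/T\to a$ and $\bar Z_T/T\to0$ in $L^2$, and \eqref{LSE} applies. Conversely, if $Q_T/T\to a$ in probability, Lemma~\ref{lem chaos}(1) gives $\E Q_T/T\to a$. Hence $M=o(T)$, and $\E G_t^2=o(t)$ by Corollary~\ref{cor}.

(2) Now $V=o(T/\log\log T)$. Fix $q>1$. By \eqref{crude}, Lemma~\ref{lem chaos}(2) and the Borel-Cantelli lemma, $Q_{q^k}/q^k\to a$ a.s. Since $Q_T$ is increasing, letting $q\downarrow1$ along a sequence gives $Q_T/T\to a$ a.s. Lemma~\ref{lem sup} at the times $2^k$ and the Borel-Cantelli lemma give $\sup_{t\le T}G_t^2=o(T)$ a.s. As $|X_T|\le2\sup_{t\le T}|G_t|$, we get $\bar Z_T/T\to0$ a.s. Both assertions follow from \eqref{LSE}.

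(3) Take the bursts $A_k=2^k/\log k$, so that $\E G_t^2=O(t/\log\log t)$. Consider
\[
D_k=\int_0^1\big(G_{2^k+1+r}-G_{2^k-1+r}\big)\dif r .
\]
The contribution of $B^H$ to $D_k$ has bounded variance, so it is $o(2^{k/2})$ a.s. The contribution of $W$ is $\sqrt{A_k}\,\zeta_k$ with independent standard normal $\zeta_k$. Hence $\limsup2^{-k}D_k^2=2$ a.s. On the other hand, \eqref{OU} gives $D_k^2\le C(Q_{2^k+2}-Q_{2^k-1})$, which is $o(2^k)$ on the event $\{Q_T/T\to a\}$. That event is therefore null, which settles the case of the ME.

For the LSE, \eqref{LSE} can be written as $Q_T'+2\hat\theta_TQ_T=2\theta\,\E Z_T$, and $\E Z_T\sim aT$ by \eqref{crude}. Suppose $\hat\theta_T\to\theta$ on some path. For small $\varepsilon>0$ and large $T$ we then have
\[
Q_T'+2(\theta-\varepsilon)Q_T\le2\theta(a+\varepsilon)T,\qquad Q_T'+2(\theta+\varepsilon)Q_T\ge2\theta(a-\varepsilon)T.
\]
Integrating and letting $\varepsilon\to0$ gives $Q_T/T\to a$. So $\{\hat\theta_T\to\theta\}$ is null too.
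\end{proof}

\section{The Asymptotic normality and the Berry-Ess\'een bound}

\subsection{The Asymptotic normality}
Define
\[
\hat s_T^2=\frac{\theta T\Var Z_T}{\sigma_H^2(\E Q_T)^2},\qquad
\tilde s_T^2=\frac{\theta\Var Q_T}{a^2\sigma_H^2T},\qquad
\mu_T=\frac{\E Q_T-aT}{a\sigma_H\sqrt{T/\theta}} .
\]
Proposition~\ref{prop mom} and $M^2\le TU$ give, for $T\ge1$,
\begin{align}
\sigma_H^2(\E Q_T)^2(\hat s_T^2-1)&=2a(4H-\sigma_H^2)TM+2TU-\sigma_H^2M^2+O\big(T(1+\sqrt U)\big),\label{shat}\\
a^2\sigma_H^2T(\tilde s_T^2-1)&=8HaM+2U_0+O(1+\sqrt U),\label{stilde}\\
a\sigma_H\sqrt{T/\theta}\,\mu_T&=M+O(1).\label{mu}
\end{align}

\begin{prop}\label{prop approx}
Suppose $U(T)=o(T)$, and put $r_T=T^{-1/2}+(U/T)^{3/2}$. Then, uniformly in $z$,
\begin{equation}\label{apL}
\hat F_T(z)=\Phi(z/\hat s_T)+O(r_T),\qquad\text{and}\qquad \hat\Delta_T\le C\Big(\frac1{\sqrt T}+\frac{|M|+U}T\Big).
\end{equation}
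The relation
\begin{equation}\label{apM}
\tilde F_T(z)=\Phi\big((z+\mu_T)/\tilde s_T\big)+O(r_T)
\end{equation}
holds at $z=0$. If also $M=O(\sqrt T)$, it holds uniformly in $z$, and
\begin{equation}\label{upM}
\tilde\Delta_T\le C\Big(\frac{1+|M|}{\sqrt T}+\frac UT\Big).
\end{equation}
\end{prop}
\begin{proof}
We have $M=o(T)$ by \eqref{Mbound}. So $\hat s_T,\tilde s_T\to1$, and $\Var Z_{T,b}\sim a^2\sigma_H^2T/\theta$ uniformly in $b$. By \eqref{third} and Lemma~\ref{lem chaos}(3), uniformly in $b$ and $y$,
\begin{equation}\label{BEZ}
P(-\bar Z_{T,b}\le y)=\Phi(y/\sd Z_{T,b})+O(r_T).
\end{equation}

For the LSE put $x=z\sigma_H/\sqrt{\theta T}$, and suppose first that $|x|\le\frac12$. By \eqref{LSE},
\[
\hat F_T(z)=P(-\bar Z_T\le xQ_T)=P\Big(-\bar Z_{T,b}\le\frac{x\,\E Q_T}{1+x}\Big),\qquad b=\frac1{2\theta(1+x)}\le\frac1\theta .
\]
Thus $\hat F_T(z)=\Phi(qz/\hat s_T)+O(r_T)$, where $q=\sd Z_T/((1+x)\sd Z_{T,b})$. Since $|\sd Z_{T,b}-\sd Z_T|\le C|x|\,\E X_T^2\le C|x|\sqrt T$, for large $T$ we have
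\begin{equation}\label{q}
q\ge\tfrac13,\qquad|q-1|\le C|z|/\sqrt T .
\end{equation}
By the mean value theorem, replacing $q$ by $1$ costs at most $CT^{-1/2}z^2e^{-cz^2}=O(T^{-1/2})$. At $x=\pm\frac12$ both distribution functions are within $O(r_T)$ of $0$ or $1$, so monotonicity extends the estimate to all $z$.

For the ME put $x=z\sigma_H/(2H\sqrt{\theta T})$. For $|x|\le\frac12$, \eqref{BEZ} with $b=0$ gives
\[
\tilde F_T(z)=P\big(Q_T\ge aT(1+x)^{-2H}\big)=\Phi\Big(\frac{qz+\mu_T}{\tilde s_T}\Big)+O(r_T),\qquad q=\frac{1-(1+x)^{-2H}}{2Hx},
\]
with $q=1$ at $x=0$. This proves \eqref{apM} at $z=0$. The present $q$ also satisfies \eqref{q}, so the argument above applies whenever $\mu_T$ is bounded.

The bounds on $\hat\Delta_T$ and $\tilde\Delta_T$ follow from \eqref{shat}--\eqref{mu}, since $|\Phi((z+\mu)/s)-\Phi(z)|\le C(|\mu|+|s-1|)$ for $s$ near $1$.
\end{proof}

The converse for the LSE needs no growth assumption on the noise. It rests on the inequality $\sigma_H^2<4H$, which prevents cancellation in \eqref{shat}.

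\begin{prop}\label{prop nec}
If \eqref{cltL} holds along a sequence $T_n\to\infty$, then $U(T_n)=o(T_n)$.
\end{prop}
\begin{proof}
All limits are taken along the sequence. The variables $Q_T/\E Q_T$ are tight by Markov's inequality. Hence so are
\[
N_T:=-\frac{\theta\sqrt T\,\bar Z_T}{\E Q_T}=\sqrt T(\hat\theta_T-\theta)\,\frac{Q_T}{\E Q_T}.
\]
By Lemma~\ref{lem chaos}(1), $N_T$ is bounded in $L^4$. Squares of jointly Gaussian centered variables have nonnegative covariance, so $\Var Q_T\le\Var Z_T=O((\E Q_T)^2/T)$. Thus $Q_T/\E Q_T\to1$ in probability, and $N_T$ converges in law to $\mathcal N(0,\theta\sigma_H^2)$. Its variance converges too, which means that $\hat s_T\to1$.

By \eqref{mean} and \eqref{Mbound}, the left side of \eqref{shat} is then $o(T^2+TU)$. Since $\sigma_H^2<4H<2$, \eqref{Mbound} shows that the right side is at least
\[
(2-\sigma_H^2)TU-CT\big(T^{2H}+\sqrt U\big).
\]
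Therefore $U=o(T+U)$, that is, $U=o(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm clt}]
By Propositions~\ref{prop approx} and \ref{prop nec}, \eqref{cltL} is equivalent to $U=o(T)$. By Lemma~\ref{lem equiv}, this is equivalent to $\sum_{j\le n}d_j^2=o(n)$.

By the same lemma, the pair of conditions stated for the ME is equivalent to
\begin{equation}\label{condM}
U=o(T)\quad\text{and}\quad M=o(\sqrt T).
\end{equation}
These imply \eqref{cltM} by \eqref{upM}. Conversely, assume \eqref{cltM}. By \eqref{LSE} and the delta method, $(Q_T-aT)/\sqrt T$ converges in law to $\mathcal N(0,a^2\sigma_H^2/\theta)$. Lemma~\ref{lem chaos}(1) gives $\mu_T\to0$ and $\tilde s_T\to1$. The first limit says that $M=o(\sqrt T)$. Corollary~\ref{cor} then gives $V=o(T)$ and $\sqrt U=o(T)$, so $U_0=o(T)$ by \eqref{stilde}. Now \eqref{Ub} and Lemma~\ref{lem equiv} give $U=o(T)$.

Finally let $H<\frac14$. If $\E G_t^2=o(\sqrt t)$, then $V=o(\sqrt T)$, and Corollary~\ref{cor} gives \eqref{condM}. Conversely, \eqref{condM} gives $m(T)=u(T)+2\theta M(T)=o(\sqrt T)$, and $\E G_T^2=o(\sqrt T)$ by \eqref{incr}.
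\end{proof}

\subsection{The Berry-Ess\'een bound}
In $\mathcal G_2$ we have $V=O(T^{2H})$. In $\mathcal G_1$ the $\omega_j$ are also bounded, by \eqref{incr}. Corollary~\ref{cor} therefore gives
\begin{equation}\label{classes}
M=O(T^{2H}),\quad U=O(T^{4H})\quad\text{in }\mathcal G_2;\qquad U=O(T^{2H})\quad\text{in }\mathcal G_1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm ex}]
(1) The function $R$ has the form \eqref{decomp} with $m(t)=-\frac12t^{2H}$ and $\Psi=\frac{H^2}2(ts)^{H-1}$. On the right of \eqref{form}, the term $\int f^2\dif m$ cancels the last term of \eqref{sobolev}, and the $\Psi$ term is a square. So $R$ is a covariance. For $s\le t$,
\[
\E(G_t-G_s)^2=(t-s)^{2H}-s^H(t^H-s^H)\le(t-s)^{2H}.
\]
Hence $G$ has a continuous version, which lies in $\mathcal G_1$.

We have $M\sim-T^{2H}/(4\theta)$, so $-\mu_T\asymp T^{2H-1/2}$. By \eqref{classes}, $r_T=o(T^{-(1/2-2H)_+})$. Now \eqref{apM} at $z=0$ gives the lower bound on $\tilde\Delta_T$. The upper bound is \eqref{upM} if $H<\frac14$ and is trivial otherwise. If $H>\frac14$, then $\sd Q_T=O(\sqrt T)=o(T^{2H})$. So $(Q_T-aT)/T^{2H}\to-1/(4\theta)$ in probability, and \eqref{LSE} gives the stated limit.

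(2) Put $\varepsilon=\eta H(1-2H)/\pi$, and define $R=R^B+m(t\wedge s)$ with
\[
m(t)=\varepsilon j^{H-1/2}\sin^2\pi t,\qquad t\in I_j=[j-1,j].
\]
The function $m$ is $C^1$ and vanishes at the integers, so $R=R^B$ on $\mathbb N^2$. Let $f$ be a step function with mean $f_j$ on $I_j$, and write $\norm\cdot_j$ for the norm of $L^2(I_j)$. Since $\int_{I_j}m'=0$ and $|m'|\le\pi\varepsilon j^{H-1/2}$ on $I_j$,
\begin{align*}
\Big|\int_{I_j}f^2m'\Big|=\Big|\int_{I_j}(f^2-f_j^2)m'\Big|&\le2\pi\varepsilon j^{H-1/2}\norm{f-f_j}_j\norm f_j
\le\pi\varepsilon\big(\norm{f-f_j}_j^2+j^{2H-1}\norm f_j^2\big)\\
&\le\pi\varepsilon\Big(\frac12\iint_{I_j^2}\frac{(f(x)-f(y))^2}{|x-y|^{2-2H}}\dif x\dif y+\int_{I_j}f(x)^2x^{2H-1}\dif x\Big).
\end{align*}
Summing over $j$ and using \eqref{sobolev} gives $|\int f^2\dif m|\le\eta\norm f_{\FH_1}^2$. Thus $R$ is a covariance and the stated comparison holds. In particular $G$ has a continuous version, which lies in $\mathcal G_1$.

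Here $M=O(1)$. Using $m=u+2\theta M$ and integrating by parts,
\[
-\frac\varepsilon4j^{H-1/2}=\int_{I_j}m(t)\cos2\pi t\dif t=\int_{I_j}u(t)\Big(\cos2\pi t-\frac\theta\pi\sin2\pi t\Big)\dif t .
\]
Hence $\norm u_j^2\ge cj^{2H-1}$. With \eqref{Ub} and \eqref{classes} this gives $U\asymp U_0\asymp T^{2H}$. By \eqref{shat}--\eqref{mu},
\[
\hat s_T^2-1\asymp\tilde s_T^2-1\asymp T^{2H-1},\qquad\mu_T=O(T^{-1/2}).
\]
Since $H>\frac14$, both $\mu_T$ and $r_T$ are $o(T^{2H-1})$. Proposition~\ref{prop approx} gives the upper bounds, and at $z=1$ it gives the lower bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm BE}]
In $\mathcal G_0$ we have $M=U=0$. All the upper bounds with a positive exponent now follow from \eqref{classes} and Proposition~\ref{prop approx}. We turn to the lower bounds.

First, we prove \eqref{universal}. Suppose $\sqrt T\hat\Delta_T\to0$ along a sequence. Then $U=o(T)$ along it, by Proposition~\ref{prop nec}. By Proposition~\ref{prop mom}, the eigenvalues belonging to $Z_T$ satisfy
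\[
\sum\lambda_k\asymp\sum\lambda_k^2\asymp T,\qquad cT\le\frac{(\sum\lambda_k^2)^2}{\sum\lambda_k}\le\sum\lambda_k^3=o(T^{3/2}).
\]
Since $\hat F_T(0)=P(\bar Z_T\ge0)$, Lemma~\ref{lem chaos}(4) gives $\frac12-\hat F_T(0)\ge c/\sqrt T$, a contradiction. This also settles every entry with $\hat\delta=\frac12$.

Second, Theorem~\ref{thm ex}(1) settles $\tilde\delta$ for $\mathcal G_1$ and $\mathcal G_2$, and Theorem~\ref{thm ex}(2) settles $\hat\delta$ for $\mathcal G_1$ when $H>\frac14$.

Third, consider $\hat\delta$ for $\mathcal G_2$ when $H>\frac18$. The noise of Notation~\ref{burst} with $A_k=2^{2Hk}$ lies in $\mathcal G_2$. It has $u\ge e^{-4\theta}A_k$ on $[2^k+1,2^k+2]$, so $U\asymp T^{4H}$. If $H\ge\frac14$, Proposition~\ref{prop nec} gives $\liminf\hat\Delta_T>0$. If $\frac18<H<\frac14$, then $\hat s_T^2-1\asymp T^{4H-1}$ by \eqref{shat}, while $r_T=o(T^{4H-1})$. So \eqref{apL} at $z=1$ gives $\hat\Delta_T\ge cT^{4H-1}$ for large $T$.

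Finally, consider $\tilde\delta$ for $\mathcal G_0$. Take $G_t=B_t^H+\gamma\zeta t^H$, with $\zeta$ standard normal and independent of $B^H$. This adds $\gamma\zeta h(t)$ to $X_t$, where $h(t)=H\int_0^te^{-\theta(t-r)}r^{H-1}\dif r$ lies in $L^2(\Rnum_+)$. So it adds $\gamma^2\int_0^Th^2$ to $\E Q_T$, and it adds to the covariance operator a rank one operator whose norm is bounded in $T$. Consequently $\tilde s_T\to1$ and, for the eigenvalues belonging to $Q_T$,
\[
\lim_{T\to\infty}\mu_T=0,\qquad\liminf_{T\to\infty}\sqrt T\mu_T\ge c\gamma^2-C,\qquad\limsup_{T\to\infty}\frac1T\sum\lambda_k^3\le C,
\]
with constants independent of $\gamma$. By Lemma~\ref{lem chaos}(3), $\liminf\sqrt T(\tilde F_T(0)-\frac12)\ge c\gamma^2-C$, again with such constants. It remains to take $\gamma$ large.
\end{proof}

\section{Appendix}

The first two lemmas collect classical facts.

\begin{lemma}\label{lem rho}
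Let $Y_t=\int_{-\infty}^te^{-\theta(t-r)}\dif B^H_r$ and $\rho(t)=\E Y_tY_0$. Then $|\rho(t)|\le C(1+|t|)^{2H-2}$, and
\[
\rho(0)=a,\qquad\int_0^\infty\rho(r)e^{-\theta r}\dif r=\frac{Ha}\theta,\qquad\int_\Rnum\rho^2=\frac{a^2\sigma_H^2}{2\theta},\qquad0<\sigma_H^2<4H.
\]
\end{lemma}
\begin{proof}
The decay of $\rho$ and the representation
\[
\rho(t)=c_H\int_\Rnum e^{itx}\frac{|x|^{1-2H}}{\theta^2+x^2}\dif x,\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi},
\]
are in \cite[Section 2]{CKM}. A beta integral gives $\rho(0)=a$. The second quantity equals $c_H\theta\int|x|^{1-2H}(\theta^2+x^2)^{-2}\dif x=-\frac12\partial_\theta a$. By Plancherel's theorem the third equals
\[
2\pi c_H^2\theta^{-1-4H}\,\Gamma(\tfrac32-2H)\Gamma(\tfrac12+2H)=\frac{a^2}{\theta}\cdot\frac{(1-4H)\sin^2\pi H}{\cos2\pi H}=\frac{a^2\sigma_H^2}{2\theta}.
\]
With $y=1-4H\in(-1,1)$, we have $4H-\sigma_H^2=1-y/\sin(\pi y/2)>0$. At $H=\frac14$ the formulas are read by continuity.
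\end{proof}

\begin{lemma}\label{lem chaos}
Consider nonzero variables $N=\sum\lambda_k(\xi_k^2-1)$, where $\sum\lambda_k^2<\infty$ and the $\xi_k$ are independent standard normal. Put $\Lambda=\sum|\lambda_k|^3/(\sum\lambda_k^2)^{3/2}$.
\begin{enumerate}
\item A tight sequence $c_n+N_n$, with $c_n$ constants and $N_n$ of this form, is bounded in $L^4$.
\item $P(|N|>x\sd N)\le3e^{-x/4}$ for $x>0$.
\item $\sup_y|P(N\le y\sd N)-\Phi(y)|\le C_0\Lambda$ with an absolute constant $C_0$.
\item If all $\lambda_k\ge0$ and $\Lambda\to0$, then $\frac12-P(N\ge0)\sim\Lambda/(3\sqrt\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $\E N^4=3(\E N^2)^2+48\sum\lambda_k^4\le15(\E N^2)^2$. The Paley-Zygmund inequality gives $P(N^2\ge\frac12\E N^2)\ge\frac1{60}$. The differences of two independent copies of $c_n+N_n$ are tight and have the same form as $N$, so $\E N_n^2$ is bounded. Then $c_n$ and $\E N_n^4$ are bounded too.

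(2) If all $|t\lambda_k|\le\frac14$, then $\log\E e^{tN}\le2t^2\sum\lambda_k^2$. Apply Markov's inequality with $t=\pm1/(4\sd N)$.

(3) This is the Berry-Ess\'een theorem for independent summands, applied to partial sums and passed to the limit.

(4) Normalize $\sum\lambda_k^2=1$, so that $\max\lambda_k\le\Lambda^{1/3}\to0$. The characteristic function of $N$ is $p(t)e^{-i\alpha(t)}$, where
\[
p(t)=\prod(1+4\lambda_k^2t^2)^{-1/4},\qquad\alpha(t)=\sum\big(\lambda_kt-\tfrac12\arctan2\lambda_kt\big).
\]
For fixed $t>0$ we have $p(t)\to e^{-t^2}$, $0\le\alpha(t)\le\frac43\Lambda t^3$ and $\alpha(t)/\Lambda\to\frac43t^3$. Once $\max\lambda_k^2\le\frac18$, concavity of the logarithm gives $p(t)\le(1+t^2/2)^{-2}$. Fourier inversion and dominated convergence yield
\[
\frac{\frac12-P(N\ge0)}\Lambda=\frac1\pi\int_0^\infty p(t)\frac{\sin\alpha(t)}{\Lambda t}\dif t\to\frac4{3\pi}\int_0^\infty t^2e^{-t^2}\dif t=\frac1{3\sqrt\pi}.\qedhere
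\]
\end{proof}

\begin{lemma}\label{lem sup}
For $T\ge1$ and $x>0$, $P\big(\sup_{t\le T}|G_t|>(C+x)\sqrt{V(T)}\big)\le2e^{-x^2/2}$.
\end{lemma}
\begin{proof}
Let $\varepsilon\in(0,1)$ and $\tau=K\varepsilon^2V$. Divide $[0,T]$ into $n=\lceil\varepsilon^{-1/H}\rceil$ equal intervals, so that $K(T/n)^{2H}\le\tau$. By \eqref{oneside}, the range of $m$ on one such interval $[p,q]$ has length at most $m(q)-m(p)+2\tau$. So $[p,q]$ is covered by at most $3+(m(q)-m(p))/\tau$ sets on each of which $m$ varies by at most $\tau$. By \eqref{incr}, $\E(G_t-G_s)^2\le2\tau$ within each set. The total number of sets is at most $3n+m(T)/\tau\le C\varepsilon^{-1/H}$.

Thus the covering number of $[0,T]$ at radius $\varepsilon\sqrt{2KV}$ in the canonical metric is at most $C\varepsilon^{-1/H}$, and the diameter is at most $2\sqrt V$. Dudley's theorem bounds the expected supremum by a constant times the integral of the square root of the metric entropy, so $\E\sup_{t\le T}G_t\le C\sqrt V$. By the Borell-TIS inequality, the supremum exceeds its mean by $x\sqrt V$ with probability at most $e^{-x^2/2}$; see \cite[Theorems 1.3.3 and 2.1.1]{AT} for both results. The same holds for $-G$.
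\end{proof}

\begin{lemma}\label{lem equiv}
The following conditions are equivalent:
\[
\text{\rm(i) }\sum_{j\le n}d_j^2=o(n);\quad\text{\rm(ii) }\sum_{j\le n}\omega_j^2=o(n);\quad\text{\rm(iii) }U(T)=o(T);\quad\text{\rm(iv) }\int_0^Tu^2=o(T).
\]
When they hold, $2\theta M(T)=\sum_{j\le T}d_j+o(\sqrt T)$.
\end{lemma}
\begin{proof}
Condition (ii) implies (i) by \eqref{dj} and implies (iii) by \eqref{Ubound}. Clearly (iii) implies (iv).

Assume (i) or (iv). By the Cauchy-Schwarz inequality, together with \eqref{dj} in the first case and Corollary~\ref{cor} in the second, $m(n)=o(n)$. Proposition~\ref{prop key} then gives, for each fixed $\ell\ge1$,
\begin{equation}\label{small}
\sum_{j\le n,\ \omega_j\le\ell}\omega_j^2\le\ell S_n=o(n).
\end{equation}
The large oscillations are controlled by \eqref{oneside}. It gives
\[
\omega_j\le m(j)-m(j-1)+2K\le|d_j|+C_1.
\]
For $j\ge2$ and $r\in[0,1]$ it also gives
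\[
\omega_j-4K\le m(j+r)-m(j-2+r)=u(j+r)-u(j-2+r)+2\theta\int_{j-2+r}^{j+r}u .
\]
Integrating in $r$, and taking $C_1\ge4K$, we obtain $\omega_j\le C\norm u_{L^2[j-2,j+1]}+C_1$. Hence, whenever $j\ge2$ and $\omega_j>2C_1$,
\[
\omega_j^2\le4d_j^2\qquad\text{and}\qquad\omega_j^2\le C\int_{j-2}^{j+1}u^2 .
\]
With \eqref{small} for $\ell=2C_1$, this proves (ii).

Finally, $2\theta M(T)=m(T)-u(T)$. Here $u(T)=o(\sqrt T)$ by (iii), and $m(T)-m(\lfloor T\rfloor)=o(\sqrt T)$ by (ii). The last assertion follows from \eqref{dj}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.

\bibitem{CGL} Y. Chen, X. Gu and Y. Li, Parameter estimation for an Ornstein-Uhlenbeck process driven by a general Gaussian noise with Hurst parameter $H\in(0,\frac12)$, arXiv preprint, November 2021.

\bibitem{CL} Y. Chen and Y. Li, The properties of fractional Gaussian process and their applications, arXiv:2309.10415.

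\bibitem{CZ} Y. Chen and H. Zhou, Parameter estimation for an Ornstein-Uhlenbeck process driven by a general Gaussian noise, \emph{Acta Math. Sci.} 41 (2021), 573--595.

\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, Fractional Ornstein-Uhlenbeck processes, \emph{Electron. J. Probab.} 8 (2003), no. 3.

\bibitem{DK} D. Damanik and R. Killip, Half-line Schr\"odinger operators with no bound states, \emph{Acta Math.} 193 (2004), 31--72.

\bibitem{DEV} S. Douissi, K. Es-Sebaiy and F. G. Viens, Berry-Ess\'een bounds for parameter estimation of general Gaussian processes, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 16 (2019), 633--664.

\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou, Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter, \emph{Stat. Inference Stoch. Process.} 22 (2019), 111--142.

\bibitem{SV} T. Sottinen and L. Viitasaari, Parameter estimation for the Langevin equation with stationary-increment Gaussian noise, \emph{Stat. Inference Stoch. Process.} 21 (2018), 569--601.

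\bibitem{Tal} A. Talarczyk, Bifractional Brownian motion for $H>1$ and $2HK\le1$, arXiv:1902.09633.
\end{thebibliography}

\end{document}
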